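\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\PN}{\Pi_N}
\newcommand{\Pg}{\Pi_{\mathrm g}}

\title{The Grokking Tail without Mode Expansions:\\
A Short Proof from One Energy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

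\begin{document}
\maketitle

\begin{abstract}
Kim (2026) showed that when a linear model is trained with heavy-ball
momentum and weight decay, its excess population risk has a slow tail
$A\rho_0^k+B\rho_0^{2k}$, while its training loss has none. The tail
comes only from directions that the population sees and the training set
does not. We give a shorter, self-contained proof. A one-line energy
inequality bounds all fast motion at the exact rate, without an
eigenbasis and without separating the damping regimes. A Lipschitz
estimate then reduces both losses to their values on a single line. All
constants are explicit, and one of the original hypotheses is not needed.
The proof also isolates the one critically damped case in which the
remainder bound, as originally printed, needs an extra factor $k+1$. An
example shows that this factor is necessary.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

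A model can go on improving on unseen data long after it has fitted its
training set, a phenomenon called \emph{grokking} \citep{power2022}. In
linear models with weight decay the delay has a concrete source. The
training loss exerts no force along the null space of the empirical Gram
matrix, so only the regularizer moves the parameters there
\citep{levi2023,xu2026}.

\citet{kim2026} made this precise for heavy-ball training. The main
theorem of that paper, \emph{Population-risk tail from the kernel
mismatch} (Theorem~19 in the revised version), expands the excess
population risk as $A\rho_0^k+B\rho_0^{2k}$ plus a faster remainder. Here
$\rho_0$ is the slow root of the optimizer, and $A$ and $B$ depend on the
initial state only through its projection on the \emph{grokking subspace}
\[
  \Scal=\Ker G_N\cap(\Ker G_\pop)^\perp .
\]
The proof, which is the only earlier one we know, diagonalizes the
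dynamics and solves for every mode according to its type of roots. It
then substitutes the modes into the risk and bounds seven kinds of
remainder terms.

We show that the individual modes are not needed. It is enough to know
that the iterate stays close to the point $\theta_\eq+\rho_0^kw_0$, which
slides along a fixed line toward the equilibrium. On that line the
training loss is constant and the population risk is a quadratic
polynomial in $\rho_0^k$.

Our contributions are:
\begin{itemize}
\item a bound on the distance to the sliding point, at the exact fast
rate, from one inequality that is the same for overdamped, critically
damped and underdamped dynamics (Lemma~\ref{lem:energy},
Proposition~\ref{prop:slow-fast});
\item a proof of the tail theorem in which one Lipschitz estimate serves
both losses and no products of modes appear (Theorem~\ref{thm:tail});
\item the sharp remainder in the critically damped case, where the
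printed bound $C\varrho^k$ is false and $C(k+1)\varrho^k$ is correct
(Section~\ref{sec:example}).
\end{itemize}

\paragraph{Scope.}
The tail theorem is Kim's, and what we add is its proof and the sharp
form of its remainder. The whole argument is Lemma~\ref{lem:energy},
Proposition~\ref{prop:slow-fast} and the proof of Theorem~\ref{thm:tail}.
It quotes no result from \citet{kim2026} or from the other works cited.
Appendix~\ref{app:proofs} recovers the accompanying rate hierarchy and
grokking-time law, which the main proof does not use.

\section{Setup: Heavy-Ball Dynamics and Kernel Geometry}
\label{sec:setup}

\subsection{Model, Losses, and Null Spaces}

Let $f(x;\theta)=\phi(x)^\top\theta$ with $\theta\in\R^P$. Given data
$(x_i,y_i)_{i=1}^N$ and an input distribution $\mu$, with $\phi$ and the
target $y_\star$ square integrable, put
\[
  \loss_N(\theta)=\frac1{2N}\sum_{i=1}^N\bigl(f(x_i;\theta)-y_i\bigr)^2,
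  \qquad
  \loss_\pop(\theta)=\frac12\,\E_\mu\bigl(f(x;\theta)-y_\star(x)\bigr)^2 .
\]
These are quadratic functions with Hessians
$G_N=\frac1N\sum_i\phi(x_i)\phi(x_i)^\top$ and
$G_\pop=\E_\mu[\phi\phi^\top]$. Write $\Ncal_N=\Ker G_N$,
$\Ncal_\pop=\Ker G_\pop$ and $\Scal=\Ncal_N\cap\Ncal_\pop^\perp$, and let
$\PN$ and $\Pg$ be the orthogonal projections onto $\Ncal_N$ and $\Scal$.
Since $v^\top G_Nv$ and $v^\top G_\pop v$ are the mean squares of
$\phi^\top v$ on the sample and on the population,
\begin{equation}
  \loss_N(\theta+v)=\loss_N(\theta)\quad(v\in\Ncal_N),
  \qquad
  \loss_\pop(\theta+v)=\loss_\pop(\theta)\quad(v\in\Ncal_\pop).
\label{eq:invariance}
\end{equation}

\subsection{Heavy-Ball Recurrence and Its Rates}

Fix $\eta,\lambda>0$ and $\beta\in[0,1)$. The objective
$U=\loss_N+\frac\lambda2\norm\theta^2$ has a unique minimizer
$\theta_\eq$. From an arbitrary state $(\theta_0,v_0)$, the optimizer runs
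\[
  v_{k+1}=\beta v_k-\eta\nabla U(\theta_k),\qquad
  \theta_{k+1}=\theta_k+v_{k+1}.
\]
With $\theta_{-1}=\theta_0-v_0$, the displacement
$\xi_k=\theta_k-\theta_\eq$ satisfies, for $k\ge0$,
\begin{equation}
  \xi_{k+1}=M\xi_k-\beta\xi_{k-1},\qquad
  M=a_0I-\eta G_N,\qquad a_0=1+\beta-\eta\lambda .
\label{eq:recurrence}
\end{equation}
The matrix $M$ equals $a_0I$ on $\Ncal_N$ and restricts to a symmetric
operator $M_\perp$ on $\Ncal_N^\perp$. Hence the null part $n_k=\PN\xi_k$
and the transverse part $z_k=\xi_k-n_k$ each solve \eqref{eq:recurrence}.

The theorem is stated in terms of the following rates. Let
$\rho_0,\rho_1$ be the roots of $\rho^2-a_0\rho+\beta$. Under the
weak-regularization condition
\begin{equation}
  \eta\lambda<(1-\sqrt\beta)^2,\qquad\text{that is,}\qquad a_0>2\sqrt\beta,
\label{eq:weak}
\end{equation}
they are real, and we order them so that
$0\le\rho_1\le\sqrt\beta<\rho_0$. Also $\rho_0<1$, because
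$(1-\rho_0)(1-\rho_1)=\eta\lambda>0$. The eigenvalues of $M_\perp$ are
$a_j=a_0-\eta h_j$, where $h_j$ runs over the positive eigenvalues of
$G_N$. Let $\rho_j^\pm$ be the roots of $\rho^2-a_j\rho+\beta$, and set
\[
  \bar\rho=\max_{j,\pm}|\rho_j^\pm|,\qquad \varrho=\max(\rho_1,\bar\rho).
\]
Each pair of roots has product $\beta$, so
$\bar\rho\ge\sqrt\beta\ge\rho_1$. There is therefore only one fast rate:
$\varrho=\bar\rho$.\footnote{We take $G_N\ne0$, so that $\bar\rho$ is
defined. If $G_N=0$, then $z_k=0$, and Proposition~\ref{prop:slow-fast}
and Theorem~\ref{thm:tail} hold with $\bar\rho=\rho_1$ and $\sigma=q=0$.
The conventions $0^0=1$ and $0/0=0$ cover the vanishing roots that occur
at $\beta=0$.}

We call the dynamics \emph{critical} if $\norm{M_\perp}=2\sqrt\beta>0$.
This means that some transverse mode has a nonzero double root and no
transverse mode is slower.

\section{Exact Rates from One Energy Inequality}
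\label{sec:energy}

\subsection{The Energy Inequality}

\begin{lemma}[Energy bound]
\label{lem:energy}
Let $K$ be symmetric with $\norm K\le1$, let $0\le\sigma\le r$, and suppose
that $z_{k+1}=(r+\sigma)Kz_k-r\sigma z_{k-1}$ for $k\ge0$. Then
\[
  \norm{z_k}\le c_\perp\sum_{i=0}^k r^{k-i}\bigl(\sigma\norm K\bigr)^i,
  \qquad c_\perp=\norm{z_0}+\sigma\norm{z_{-1}} .
\]
\end{lemma}

\begin{proof}
Put $D(v)=\norm v^2-\norm{Kv}^2\ge0$ and
\[
  V(u,v)=\norm{u-Kv}^2+D(v)=\norm u^2-2\ip{u}{Kv}+\norm v^2 .
\]
The last expression shows that $V(u,v)=V(v,u)\le(\norm u+\norm v)^2$. The
recurrence reads $z_{k+1}-\sigma Kz_k=r(Kz_k-\sigma z_{k-1})$, so
\begin{equation}
  V(z_{k+1},\sigma z_k)
  =r^2\norm{\sigma z_{k-1}-Kz_k}^2+\sigma^2D(z_k)
  \le r^2\,V(\sigma z_{k-1},z_k)
  =r^2\,V(z_k,\sigma z_{k-1}).
\label{eq:energy}
\end{equation}
Hence
$\norm{z_k-\sigma Kz_{k-1}}^2\le V(z_k,\sigma z_{k-1})\le c_\perp^2r^{2k}$.
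This gives $\norm{z_k}\le\sigma\norm K\norm{z_{k-1}}+c_\perp r^k$, and the
claim follows by induction from $\norm{z_0}\le c_\perp$.
\end{proof}

\subsection{One Slow Mode and a Fast Remainder}

We apply the lemma to the transverse part with
\[
  r=\bar\rho,\qquad \sigma=\beta/\bar\rho,\qquad K=M_\perp/(r+\sigma),
\]
and we write $q=\sigma\norm K/r$ and $\omega_k=1+q+\dots+q^k$.

\begin{proposition}[Distance to the slow mode]
\label{prop:slow-fast}
Assume \eqref{eq:weak}. Let $w_0=(n_1-\rho_1n_0)/(\rho_0-\rho_1)$ and
$w_1=n_0-w_0$. Then for all $k\ge0$,
\begin{equation}
  \PN\xi_k=\rho_0^kw_0+\rho_1^kw_1,
  \qquad
  \norm{\xi_k-\rho_0^kw_0}\le c\,\omega_k\,\bar\rho^{\,k},
\label{eq:slow-fast}
\end{equation}
where $c=\norm{w_1}+\norm{z_0}+\sigma\norm{z_{-1}}$. Moreover $q\le1$, and
$q<1$ unless the dynamics is critical.
\end{proposition}

\begin{proof}
The two sides of the first identity solve the same second-order
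recurrence and agree at $k=0,1$.

We have $\sigma\le r$ because $\beta\le r^2$. For every $j$,
\[
  0\le\bigl(r-|\rho_j^+|\bigr)\bigl(r-|\rho_j^-|\bigr)
  =r\bigl(r+\sigma-|\rho_j^+|-|\rho_j^-|\bigr),
\]
so $|a_j|=|\rho_j^++\rho_j^-|\le r+\sigma$. Thus $\norm K\le1$, and
Lemma~\ref{lem:energy} gives $\norm{z_k}\le c_\perp\omega_k\bar\rho^{\,k}$.
Since $\xi_k-\rho_0^kw_0=\rho_1^kw_1+z_k$ and $\rho_1\le\bar\rho$, the
inequality in \eqref{eq:slow-fast} follows.

Finally $q=(\sigma/r)\norm K\le1$. Equality forces $\sigma=r=\sqrt\beta>0$
and $\norm K=1$, and hence $\norm{M_\perp}=2\sqrt\beta>0$.
\end{proof}

\section{Population-Risk Tail and the Grokking Time}
\label{sec:tail}

We work in the linear, squared-loss setting of Section~\ref{sec:setup},
under three hypotheses taken from \citet{kim2026}.

\begin{assumption}[Kernel inclusion]
\label{ass:inclusion}
$\Ncal_\pop\subseteq\Ncal_N$, so that $\Ncal_N=\Scal\oplus\Ncal_\pop$
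orthogonally.
\end{assumption}

\begin{assumption}[Weak regularization]
\label{ass:weak}
$\eta\lambda<(1-\sqrt\beta)^2$.
\end{assumption}

\begin{assumption}[Tail separation]
\label{ass:separation}
$\varrho<\rho_0^2$.
\end{assumption}

The original statement also imposes the no-sign-flip condition
$\eta(h_j+\lambda)\le(1+\sqrt\beta)^2$, which we do not need.

\begin{theorem}[Population-risk tail]
\label{thm:tail}
Let Assumptions~\ref{ass:inclusion}--\ref{ass:separation} hold. Put
$\nabla_\pop=\nabla\loss_\pop(\theta_\eq)$, $s_0=\Pg w_0$, and
\[
  A=\ip{\nabla_\pop}{s_0}=\ip{\Pg\nabla_\pop}{w_0},
  \qquad
  B=\tfrac12\,s_0^\top G_\pop s_0 .
\]
Then $\nabla_\pop\perp\Ncal_\pop$, $B>0$ whenever $s_0\ne0$, and
$\bar\rho<\rho_0$. For all $k\ge0$,
\begin{gather}
  \loss_\pop(\theta_k)-\loss_\pop(\theta_\eq)=A\rho_0^k+B\rho_0^{2k}+R_k,
  \qquad |R_k|\le C_\pop\,\omega_k\,\varrho^{\,k},
\label{eq:pop-tail}\\
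  \bigl|\loss_N(\theta_k)-\loss_N(\theta_\eq)\bigr|
  \le C_N\,\omega_k\,\bar\rho^{\,k},
\label{eq:train-tail}
\end{gather}
with the constants given in \eqref{eq:lipschitz}. If the dynamics is not
critical, then $\omega_k\le1/(1-q)$, and the two bounds are constant
multiples of $\varrho^{\,k}$ and $\bar\rho^{\,k}$. If it is critical, then
$\omega_k\le k+1$. In both cases $R_k=o(\rho_0^{2k})$, and:
\begin{enumerate}
\item[(i)] \textbf{Generic tail.} If $A\ne0$, the excess population risk
is $A\rho_0^k(1+o(1))$. If $\Pg\nabla_\pop\ne0$, both signs of $A$ occur,
and some trajectories cross the limiting risk and approach it from below.
\item[(ii)] \textbf{Compatible tail.} If $\Pg\nabla_\pop=0$, then $A=0$
for every initial state, and the excess is $B\rho_0^{2k}+R_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $\bar\rho=\varrho<\rho_0^2<\rho_0<1$. We compare $\theta_k$
with the point $\theta_\eq+\rho_0^kw_0$.

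\emph{Moving to the line.} Since
$\omega_k\bar\rho^{\,k}\le(k+1)\bar\rho^{\,k}\le1/(1-\bar\rho)$, the bound
\eqref{eq:slow-fast} places both points in the ball of radius
$b=\norm{w_0}+c/(1-\bar\rho)$ about $\theta_\eq$. For
$\bullet\in\{N,\pop\}$, the gradient of $\loss_\bullet$ on this ball has
norm at most $\norm{\nabla\loss_\bullet(\theta_\eq)}+b\norm{G_\bullet}$.
Therefore
\begin{equation}
  \bigl|\loss_\bullet(\theta_k)-\loss_\bullet(\theta_\eq+\rho_0^kw_0)\bigr|
  \le C_\bullet\,\omega_k\,\bar\rho^{\,k},
  \qquad
  C_\bullet=c\,\bigl(\norm{\nabla\loss_\bullet(\theta_\eq)}
  +b\norm{G_\bullet}\bigr).
\label{eq:lipschitz}
\end{equation}

\emph{Evaluating on the line.} We have $w_0\in\Ncal_N$ and
$w_0-s_0\in\Ncal_\pop$. By \eqref{eq:invariance}, for every real $t$,
\[
  \loss_N(\theta_\eq+tw_0)=\loss_N(\theta_\eq),
  \qquad
  \loss_\pop(\theta_\eq+tw_0)=\loss_\pop(\theta_\eq+ts_0)
  =\loss_\pop(\theta_\eq)+At+Bt^2 .
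\]
Taking $t=\rho_0^k$ proves \eqref{eq:pop-tail} and \eqref{eq:train-tail}.

\emph{The remaining assertions.} Differentiating \eqref{eq:invariance}
gives $\nabla_\pop\perp\Ncal_\pop$. A nonzero $s_0$ is orthogonal to the
kernel of $G_\pop\succeq0$, so $B>0$. The bounds on $\omega_k$ come from
Proposition~\ref{prop:slow-fast}, and $(k+1)\varrho^{\,k}=o(\rho_0^{2k})$.
This gives (ii) and the asymptotics in (i). If $p=\Pg\nabla_\pop\ne0$,
then $\xi_k=\rho_0^k\,tp$ is a trajectory for each real $t$. It has
$R_k=0$, $A=t\norm p^2$ and $B=\frac12t^2p^\top G_\pop p$. For large
negative $t$ we get $A<0<A+B$, so the excess is positive at $k=0$ and
negative for large $k$.
\end{proof}

\begin{remark}[Comparison with the original statement]
\label{rem:original}
\citet{kim2026} prints \eqref{eq:pop-tail} and \eqref{eq:train-tail}
without the factor $\omega_k$. Outside the critical case,
Theorem~\ref{thm:tail} gives exactly that statement. In the critical case
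the printed bounds can fail (Section~\ref{sec:example}). The appendix of
the original version allows for double roots by replacing $\bar\rho$ with
$\bar\rho+\epsilon$. Our bound implies that reading too, since
$(k+1)\bar\rho^{\,k}=O((\bar\rho+\epsilon)^k)$ for every $\epsilon>0$.
\end{remark}

\begin{corollary}[Grokking time]
\label{cor:time}
In case (ii) of Theorem~\ref{thm:tail}, suppose $s_0\ne0$. Let
$k(\varepsilon)$ be the first iteration from which the absolute excess
population risk stays at most $\varepsilon$. Then, as $\varepsilon\to0$,
\[
  k(\varepsilon)=\frac{\log(B/\varepsilon)}{-2\log\rho_0}+O(1).
\]
The slow root satisfies
$0\le1-\rho_0-\eta\lambda/(1-\beta)\le4(\eta\lambda)^2/(1-\beta)^3$.
\end{corollary}

The proof is in Appendix~\ref{app:proofs}. For $\eta\lambda\ll(1-\beta)^2$
the corollary gives Kim's delay
$\frac{1-\beta}{2\eta\lambda}\log(B/\varepsilon)$.

\section{An Exactly Computable Critical Example}
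\label{sec:example}

Let $P=2$ and $\phi(x)=x$, and let $\mu$ be uniform on the standard basis
$\{u_1,u_2\}$. Take the target $y_\star(x)=3\ip{x}{u_1}$ and the single
training pair $(u_1,3)$. Then $G_N=u_1u_1^\top$, $G_\pop=I/2$ and
$\Scal=\R u_2$. Choose
\[
  \beta=\tfrac14,\qquad\eta=\tfrac1{12},\qquad\lambda=2 .
\]
This gives $\theta_\eq=u_1$, $a_0=\frac{13}{12}$, $\rho_0=\frac34$ and
$\rho_1=\frac13$. The transverse polynomial is $(\rho-\frac12)^2$, so
$\varrho=\frac12<\frac9{16}=\rho_0^2$. All hypotheses of the original
theorem hold, including the no-sign-flip condition.

Start from $\theta_0=v_0=0$. Then $w_0=0$, so $A=B=0$. Substitution in
\eqref{eq:recurrence} shows that $\xi_k=-t_ku_1$ with $t_k=(1+k/2)2^{-k}$.
Consequently
\[
  R_k=\tfrac14\bigl[(2+t_k)^2-4\bigr]\ge t_k=(1+k/2)\,\varrho^{\,k},
  \qquad
  \loss_N(\theta_k)-\loss_N(\theta_\eq)=2R_k .
\]
Neither quantity is $O(\varrho^{\,k})$. The linear factor in the critical
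case of Theorem~\ref{thm:tail} is therefore necessary for both losses.

\section{Related Work and Limitations}
\label{sec:related}

\paragraph{Grokking and weight decay.}
\citet{levi2023} analyzed grokking in linear estimators, and
\citet{xu2026} proved quantitative delay bounds for ridge regression
under gradient descent. \citet{boursier2025} described the slow phase of
gradient flow with small weight decay as norm minimization along a
manifold. The subspace $\Scal$, the coefficients $A$ and $B$, and the
generic and compatible tails all come from \citet{kim2026}.
\citet{pracher2026} and \citet{kim2027} study related questions for
networks that learn features. Table~\ref{tab:comparison} compares the two
proofs of the tail theorem.

\begin{table}[ht]
\centering
\small
\caption{The steps of the two proofs.}
\label{tab:comparison}
\begin{tabular}{p{2.9cm}p{5.4cm}p{5.2cm}}
\toprule
 & \citet{kim2026} & This paper\\
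\midrule
Transverse motion & eigenbasis, with separate treatment of real, complex
and double roots & the inequality \eqref{eq:energy}\\[3pt]
Population risk & three-block expansion, seven kinds of remainder terms &
the Lipschitz bound \eqref{eq:lipschitz}\\[3pt]
Training loss & a second expansion & the same Lipschitz bound\\[3pt]
Constants & through the modal amplitudes & closed form\\[3pt]
Double roots & rate enlarged by $\epsilon$ & exact rate, with a factor
$k+1$ only in the critical case\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Energies for momentum methods.}
The spectral analysis of heavy ball goes back to \citet{polyak1964}.
\citet{danilova2018} study its nonmonotone transients, and
\citet{wang2021} give explicit bounds on powers of its iteration matrix.
Energy arguments for such recurrences are classical, and we do not claim
the method as new. In one dimension, $V$ is a Lyapunov function of
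Schur--Cohn type \citep{parks1964}, and $K$ plays the role of a reflection
coefficient in a lattice filter \citep{gray1975}. Stability theory for
three-level operator recurrences is due to \citet{samarskii1968}, and
\citet{orvieto2023} used a Verlet invariant in place of eigenvalue
arguments for heavy ball. The parametrization $r+\beta/r$ also appears in
\citet{hernanz2026}.

The closest energy we know is that of \citet{merkulov2023}. When
$\sigma=r$, our $V(z_k,\sigma z_{k-1})$ equals their function
$\norm{z_k}^2-\ip{z_{k+1}}{z_{k-1}}$, which they use when all
characteristic roots are conjugate or double. Allowing $\sigma<r$ lets
the same calculation cover overdamped modes, as the tail theorem
requires.

\paragraph{Limitations.}
Lemma~\ref{lem:energy} needs a fixed symmetric operator. It does not
address feature learning, stochastic gradients or adaptive optimizers.
We have not revisited the symmetry results or the local nonlinear
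estimates of \citet{kim2026}. The explicit constants are upper bounds and
have not been optimized.

\section{Conclusion}

The tail theorem rests on two facts. Heavy-ball iterates approach the
sliding point $\theta_\eq+\rho_0^kw_0$ at the fast rate, and on its line
of motion the training loss is constant while the population risk sees
only the component in $\Scal$. The first fact follows from a single energy
inequality, and the second from the definition of the two null spaces.

\appendix

\section{Deferred Proofs}
\label{app:proofs}

Nothing in this appendix is needed for Theorem~\ref{thm:tail}.

\subsection{Proof of Corollary~\ref{cor:time}}

The excess is $B\rho_0^{2k}(1+o(1))$ with $B>0$, so it eventually lies
between $\frac12B\rho_0^{2k}$ and $2B\rho_0^{2k}$. For small $\varepsilon$
and $k=k(\varepsilon)$ we therefore have
$\frac12B\rho_0^{2k}\le\varepsilon<2B\rho_0^{2(k-1)}$. Taking logarithms
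gives the first claim.

For the second, multiply $1-\beta=(1-\rho_1)+\rho_1(1-\rho_0)$ by
$1-\rho_0$ to get
\[
  (1-\beta)(1-\rho_0)=\eta\lambda+\rho_1(1-\rho_0)^2 .
\]
Since $1-\rho_1\ge1-\sqrt\beta\ge(1-\beta)/2$, we have
$1-\rho_0=\eta\lambda/(1-\rho_1)\le2\eta\lambda/(1-\beta)$. The last term
thus lies between $0$ and $4(\eta\lambda)^2/(1-\beta)^2$. Dividing by
$1-\beta$ finishes the proof. \qed

\subsection{Stability and the Rate Hierarchy}

In Theorem~\ref{thm:tail}, the inequality $\bar\rho<\rho_0$ came from
tail separation. \citet{kim2026} also derives it from the no-sign-flip
condition. The exact criterion is as follows.

\begin{proposition}[Rate hierarchy]
For an eigenvalue $h\ge0$ of $G_N$, both characteristic roots lie in the
open unit disk if and only if $0<\eta(h+\lambda)<2(1+\beta)$. Under
\eqref{eq:weak}, $\bar\rho<\rho_0$ if and only if
$\eta(\norm{G_N}+2\lambda)<2(1+\beta)$. The no-sign-flip condition implies
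this inequality.
\end{proposition}

\begin{proof}
We use the Schur--Cohn test in degree two: for real $a$ and $t>\sqrt\beta$,
both roots of $\rho^2-a\rho+\beta$ have modulus below $t$ if and only if
$|a|<t+\beta/t$. To check it, let $r\ge\sqrt\beta$ be the larger modulus.
If $r=\sqrt\beta$, both conditions hold. Otherwise the roots are real with
nonnegative product, so $|a|=r+\beta/r$, and $u+\beta/u$ is strictly
increasing for $u>\sqrt\beta$.

Taking $t=1$ gives the first claim. Taking $t=\rho_0$ shows that
$\bar\rho<\rho_0$ exactly when $|a_0-\eta h_j|<a_0$ for all $h_j>0$. This
is $\eta\norm{G_N}<2a_0$, the stated inequality. Finally, the no-sign-flip
condition says that $a_0-\eta h_j\ge-2\sqrt\beta$, and $-2\sqrt\beta>-a_0$
by \eqref{eq:weak}.
\end{proof}

\end{document}
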